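# Optimal Relative Loss Bounds for a Neuron with Any Transfer Function

Claude

*Autonomous unpublished manuscript*

***Abstract*— Helmbold, Kivinen, and Warmuth bounded the on-line matching loss of a single neuron in terms of the maximum slope of its transfer function, and asked for tighter bounds and for lower bounds. We determine the best possible Euclidean-norm bound in their model. The result holds for every continuous strictly increasing transfer function, every dimension $N\ge2$, every norm bound, and every bound $K$ on the loss of the comparison vector. It is tight up to universal constant factors in the bound and in the norm, and it does not involve the number of trials. One deterministic algorithm attains it. The bound is never worse than a constant times the bound for gradient descent, and it can be polynomially smaller. For the arctangent, $\sqrt K$ is replaced by $K^{2/5}$ over a polynomially wide range, and other transfer functions give every exponent between $1/3$ and $1/2$. For the norms used with exponentiated gradient, our bound is tight within a factor $O(\ln N)$.**

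***Index Terms*— Lower bounds, matching loss, minimax regret, on-line learning, small-loss bounds.**

## I. Introduction

A neuron with transfer function $\phi$ and weight vector $w\in\mathbf R^N$ maps an instance $x$ to $\phi(w\cdot x)$. An on-line algorithm $A$ trains it on a sequence $S=((x_1,y_1),\dots,(x_T,y_T))$. Before trial $t$ the algorithm commits to a vector $w_t$ determined by the earlier examples. It then pays $L_\phi(y_t,\phi(w_t\cdot x_t))$, where

$$L_\phi(y,\hat y)=\int_{\phi^{-1}(y)}^{\phi^{-1}(\hat y)}(\phi(z)-y)\,dz$$

is the *matching loss*. We write $\mathrm{Loss}(A,S)$ for its total loss and $\mathrm{Loss}(u,S)$ for that of a fixed vector $u$. Their difference is the *regret*.

Suppose that $\|x_t\|_2\le X$, $\|u\|_2\le U$, and $\mathrm{Loss}(u,S)\le K$, and put $B=UX$. Helmbold, Kivinen, and Warmuth [7, Theorem 1] proved that if $0<\phi'\le Z$, then suitably tuned gradient descent has regret at most

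$$B\sqrt{2KZ}+2B^2Z. \tag{1}$$

Their Theorem 2 treats exponentiated gradient under $\|x_t\|_\infty\le X$ and $\|u\|_1\le U$. Up to constants, it has $Z\ln(2N)$ in place of $Z$. Lower bounds were available for linear neurons [2], [8]. For nonlinear neurons, [7] leaves open whether (1) can be tightened, and even whether the norms must appear.

Later work has mostly treated whole classes of losses. Bounds like (1) hold for all smooth nonnegative convex losses [12]. Exp-concave losses allow regret logarithmic in $T$ [5], or in $K$ if they are also smooth [9], but the coefficient is governed by the flattest part of $\phi$ on $[-B,B]$. Sakaue [11] recently obtained small-loss bounds for on-line convex optimization that are free of $T$ and minimax optimal over a class of losses. Optimality over a class does not tell us what is achievable for a given transfer function.

For the logistic function, Hazan, Koren, and Levy [6] proved regret $\Omega(\sqrt{BT})$ when $N\ge2$ and $T=O(e^B)$. A learner that need not commit to a weight vector before seeing $x_t$ can do much better for that function [3]. Rakhlin and Sridharan [10] study such *improper* learners for general losses. We stay in the model of [7].

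Our main result is a formula $R(B)$, depending also on $\phi$, $N$, and $K$, such that the smallest regret $V(B)$ that any algorithm can guarantee satisfies

$$\frac{R(B/36)}{24000}\le V(B)\le1000\,R(B). \tag{2}$$

No smoothness, boundedness, or shape condition is imposed on $\phi$.

Several ingredients come from earlier work. The algorithm withdraws curvature once its weight vector has moved far enough. This idea is due to Gupta *et al.* [4], and Sakaue [11] used it for small-loss bounds; see also [13] for the accounting over surviving updates. The determinant argument is the standard one for second-order methods [5]. The lower bound uses an offset coordinate and mirror-image instances, as does [6]. What we add is a rule that reads the amount of curvature from $\phi$ at each trial, an analysis that charges each trial to its own scale, and an adversary that recovers these charges at all scales within the loss budget $K$.

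Section II defines $R$, and Section III gives the algorithm. Section IV states the bounds, and Section V evaluates them for particular transfer functions. Section VI lists open problems. The proofs are in the Appendix.

## II. The Profile of a Transfer Function

Throughout, $\phi:\mathbf R\to\mathbf R$ is continuous and strictly increasing, $N\ge2$, $U,X>0$, and $K\ge0$. Let $\Phi'=\phi$ and

$$\ell_y(a)=\Phi(a)-ya-\inf_b\,(\Phi(b)-yb).$$

An *outcome* is a number $y$ for which the infimum is finite. For $y$ in the range of $\phi$ we have $\ell_y(a)=L_\phi(y,\phi(a))$. The definition also admits endpoints such as the labels 0 and 1 of logistic regression.

The function $\ell_y$ is nonnegative and convex, and

$$\ell_y(a+s)=\ell_y(a)-(y-\phi(a))s+D(a,s),\qquad D(a,s)=\int_0^s(\phi(a+r)-\phi(a))\,dr\ge0. \tag{3}$$

As a function of $y$, the loss $\ell_y(a)$ is a supremum of affine functions and vanishes only at $\phi(a)$. It therefore increases continuously as $y$ moves from $\phi(a)$ to any other outcome.

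Fix $0<\lambda\le1/12$. Consider a triple $(a,y,s)$ with $|a|\le B$ and $\min_{|b|\le B}\ell_y(b)\le K$. The second condition holds for every outcome that can occur in our sequences. Define the *gain* and *cost* of the triple by

$$m=(y-\phi(a))s,\qquad c=\max\{D(a,s),\ \lambda\ell_y(a)\}.$$

The triple is a *probe* if $m>0$ and $c\le m$. Its *value* is $m^2/c$. The *profile* of $\phi$ is

$$\psi_\lambda(h)=\sup\{m^2/c:\ (a,y,s)\text{ is a probe with }|s|\le h\}.$$

To interpret the value, imagine repeating an example $n$ times with a random sign on one input. In hindsight, the comparison vector gains about $m\sqrt n$ by shifting one weight. It pays about $nc$, either through curvature or through its own loss priced at the rate $\lambda$. The best $n$ leaves about $m^2/c$.

An adversary can do this on $k$ coordinates, and on each at successively finer scales. Accordingly, for $\Lambda\ge1$ define

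$$F_\lambda=\max_{1\le k\le N}\ k\sum_{j=0}^\infty\psi_\lambda\!\left(\frac{B}{2^j\sqrt k}\right),\qquad R_\Lambda(B)=\inf_{0<\lambda\le1/12}(\lambda K+\Lambda F_\lambda), \tag{4}$$

and let $R=R_1$.

These quantities are finite by Lemma 8 below. They are positive because $(0,\phi(s),s)$ is a probe for $0<s\le B$. The profile is nondecreasing in $h$ and nonincreasing in $\lambda$. Hence, for every $\lambda\le1/12$,

$$R\ge\min\{\lambda K,F_\lambda\}\qquad\text{and}\qquad R\ge F_{1/12}. \tag{5}$$

## III. The Revocable Curvature Algorithm

We treat two settings together. In each, $\|\cdot\|$ measures weights and the dual norm $\|\cdot\|_*$ measures instances.

- In the *Euclidean setting*, both are the 2-norm, $\Lambda=1$, and $\Omega(u)=\|u\|_2^2/2$.
- In the *1-norm setting*, they are the 1-norm and the $\infty$-norm, $\Lambda=\ln(2N)$, and $\Omega(u)=4\Lambda\|u\|_p^2$ with $p=1+1/\Lambda$.

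For $1<p\le2$, the function $\|u\|_p^2/2$ is differentiable and $(p-1)$-strongly convex with respect to the $p$-norm [1]. Our choice of $p$ gives $\|u\|_p\le\|u\|_1\le e\|u\|_p$. Thus in both settings

$$(\nabla\Omega(u)-\nabla\Omega(v))\cdot(u-v)\ge\|u-v\|^2,\qquad 0\le\Omega(u)\le4\Lambda\|u\|^2. \tag{6}$$

The *revocable curvature* (RC) algorithm has a learning rate $\eta>0$. It maintains a convex objective, starting with $J_0=\Omega/\eta$. The vector $w_t$ minimizes $J_{t-1}$ over the ball $\|u\|\le U$. All minimizations over $u$ below are over this ball.

At trial $t$, let $a=w_t\cdot x_t$ and $g=|y_t-\phi(a)|$. If $g=0$, nothing changes and we put $\gamma_t=0$. Otherwise let $\sigma$ be the sign of $y_t-\phi(a)$ and perform three steps.

*Step 1: choose a slope.* For $0\le\beta\le g$, define

$$\begin{aligned}
w(\beta)&=\arg\min_u\ (J_{t-1}(u)-\beta\sigma\,u\cdot x_t),\\
d(\beta)&=\sigma\,(w(\beta)-w_t)\cdot x_t,\\
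q(\beta)&=\phi(a)+\sigma\min\{g,\,2(g-\beta)\}.
\end{aligned}$$

Choose $\beta_t\in(0,g]$ such that

$$\beta_t\,d(\beta_t)=\ell_{q(\beta_t)}(a), \tag{7}$$

and call the common value $\gamma_t$. A solution exists. By strong convexity, the left side is continuous and nondecreasing in $\beta$, and it starts at zero. The right side is continuous and nonincreasing, and it vanishes only at $\beta=g$. Set

$$w_{t+1}=w(\beta_t),\qquad d_t=d(\beta_t),\qquad \epsilon_t=\min\{\beta_t,\,g-\beta_t\}.$$

*Step 2: add a term.* With $r_t(u)=\sigma\,(u-w_{t+1})\cdot x_t$, add to the objective

$$f_t(u)=\ell_{y_t}(a)-3\gamma_t-\beta_tr_t(u)+H_t(r_t(u)).$$

If $\gamma_t=0$, take $H_t=0$. Otherwise $\epsilon_t>0$. In that case put $\kappa_t=\epsilon_t^2/(6\gamma_t)$, call term $t$ *active*, and use the Huber function

$$H_t(r)=\begin{cases}\kappa_tr^2/2,&|r|\le\epsilon_t/\kappa_t,\\ \epsilon_t|r|-3\gamma_t,&|r|>\epsilon_t/\kappa_t.\end{cases}$$

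*Step 3: revoke.* For every active $i$ with $|r_i(w_{t+1})|>\epsilon_i/\kappa_i$, replace $H_i(r)$ by the linear function $\epsilon_i\,\mathrm{sign}(r_i(w_{t+1}))\,r$. Term $i$ is then permanently inactive.

The resulting objective is $J_t$. It is convex and differentiable, and its gradient at $w_{t+1}$ equals $\nabla J_{t-1}(w_{t+1})-\beta_t\sigma x_t$. So $w_{t+1}$ does minimize it.

A trial requires solving one monotone scalar equation, each evaluation of which is a strongly convex minimization. We assume that these are solved exactly.

## IV. Relative Loss Bounds

**Theorem 1:** In either setting, let $\bar R\ge R_\Lambda(B)$ and run RC with $\eta=\Lambda U^2/(3\bar R)$. For every sequence $S$ with $\|x_t\|_*\le X$, and every $u$ with $\|u\|\le U$ and $\mathrm{Loss}(u,S)\le K$,

$$\mathrm{Loss}(\mathrm{RC},S)\le\mathrm{Loss}(u,S)+1000\,\bar R.$$

**Theorem 2:** In either setting, let $A$ be any deterministic on-line algorithm. It may know all the parameters and use weight vectors of any norm. There are a sequence $S$ with $\|x_t\|_*\le X$ and a vector $u$ with $\|u\|\le36U$ and $\mathrm{Loss}(u,S)\le K$ such that

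$$\mathrm{Loss}(A,S)\ge\mathrm{Loss}(u,S)+R(B)/24000.$$

In the Euclidean setting these theorems give (2). In the 1-norm setting they match within a further factor $\ln(2N)$, since $R_\Lambda\le\Lambda R$. We have not optimized the constants. As with (1), the learning rate uses knowledge of $K$.

The idea of Theorem 1 is that trial $t$ incurs a debt $3\gamma_t$, which is repaid if its term is revoked. An unpaid debt is either a small fraction of the loss of that trial, or it identifies a probe. A determinant argument shows that, in aggregate, the profile is charged only $O(N\Lambda)$ times per scale. Theorem 2 plays the probes back against the learner.

A first consequence is that the maximum slope in (1) can be replaced by the largest *average* slope over an interval of length $B/\sqrt N$.

**Corollary 3:** Suppose that $\omega(h)=\sup_a(\phi(a+h)-\phi(a))$ is finite, and put $\Gamma=B\sqrt N\,\omega(B/\sqrt N)$. Then

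$$R_\Lambda(B)\le12\sqrt{K\Lambda\Gamma}+384\,\Lambda\Gamma.$$

If $\omega(h)=\phi(h/2)-\phi(-h/2)$ for all $h$, then $V(B)=\Theta(\Gamma)$ whenever $K\le\Gamma$.

When $\phi'\le Z$ we have $\Gamma\le ZB^2$. So Theorem 1 recovers the tuned bounds of both theorems of [7] up to constants. This includes a ball centered at a start vector $w_1\ne0$. One uses $\Omega(u-w_1)$ and widens the ranges of $a$ and $b$ in Section II by $X\|w_1\|$, and the proofs of the upper bounds are unchanged.

## V. Examples

This section concerns the Euclidean setting.

*Bounded transfer functions.* If the range of $\phi$ has length $Y$, then $\Gamma\le YB\sqrt N$. This estimate uses only that the loss is Lipschitz. It belongs with the general small-loss bounds of [11], and we claim no priority for it.

For the logistic function, $\tanh$, and $\arctan$, Corollary 3 gives the optimal noise-free loss as $\Theta(\min\{B^2,B\sqrt N\})$. Thus the norms are necessary in the model of [7], even for $N=2$ and $K=0$. The predictor with loss $N\ln2$ described in [7, Section IV] escapes this bound because it does not commit to a weight vector.

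*High dimension.* Suppose that $\phi$ is continuously differentiable, with maximum slope $Z$ attained at zero. Fix $B$, $K$, and $\lambda$, put $h=B/\sqrt N$, and let $N\to\infty$. The probe $(0,\phi(h/\sqrt\lambda),h)$ has $m\sim Zh^2/\sqrt\lambda$ and $c\sim Zh^2/2$. Hence $F_\lambda\ge(2-o(1))ZB^2/\lambda$. By (5) and Theorem 2, the bound (1) has the optimal order once $N$ is large enough.

*Polynomially decaying slopes.* In finite dimension, even the exponent of $K$ depends on $\phi$.

**Corollary 4:** Suppose that $\phi'(z)$ is bounded above and below by positive multiples of $(1+|z|)^{-\alpha}$, where $\alpha>0$ and $\alpha\ne1$. Put

$$\nu=\max\{\alpha,2-\alpha\},\qquad \vartheta=\min\{\alpha,1\},\qquad W=(B^2K/N^2)^{1/(2\nu+\vartheta)}.$$

There is a constant $C$ such that, whenever $C\max\{1,B/\sqrt N\}\le W\le B/C$,

$$V(B)=\Theta\!\left(N\,(B^2K/N^2)^{\nu/(2\nu+\vartheta)}\right).$$

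Here $C$ and the implied constants depend only on $\phi$.

The exponent is $\alpha/(2\alpha+1)$ for $\alpha>1$, where $\phi$ is bounded. It is $(2-\alpha)/(4-\alpha)$ for $\alpha<1$, where $\phi$ is unbounded. Each family covers the interval $(1/3,1/2)$.

For the arctangent, one of the four transfer functions tabulated in [7], the optimal regret in this range is

$$\Theta\big((NB^4K^2)^{1/5}\big).$$

For instance, with $N=B^2$ and $K=B^{9/2}$ it is $\Theta(B^3)$. Both (1) and Corollary 3 give order $B^{13/4}$. Bounds based on exp-concavity have a leading factor of order $NB^2=B^4$. So the full profile gives a polynomial improvement over each of these.

## VI. Open Problems

The factor $\ln(2N)$ between our bounds in the 1-norm setting remains to be resolved. Our lower bound also needs $N\ge2$, and the results of [6] suggest that one dimension has a different answer.

The factor 36 in the norm costs only a constant when $R(36B)=O(R(B))$, as in the examples above. It matters when $R$ grows exponentially in $B$. Removing it would require a closer study of probes near $\pm B$.

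Finally, RC stores its active terms and is much more expensive per trial than gradient descent. We do not know whether (4) can be attained with time and memory per trial independent of $T$. We also do not know the corresponding formula for improper learners.

## Appendix A. Proofs of the Bounds

Replacing $\phi(z)$ by $-\phi(-z)$ and negating outcomes and activations preserves all losses. In arguments about a single trial or probe, we may therefore assume $y>\phi(a)$.

### A.1. The Progress Invariant

Call a trial a *survivor* if its term is still active after trial $T$.

**Lemma 5:** For every $u$ in the ball,

$$\mathrm{Loss}(\mathrm{RC},S)\le\mathrm{Loss}(u,S)+\Omega(u)/\eta+3\sum_{t\text{ survivor}}\gamma_t.$$

*Proof:* We first show that each term lies below the loss of its trial. Drop the index $t$ and assume $\sigma=1$. Let $b\in[\beta-\epsilon,\beta+\epsilon]$. Since $q(\beta)=y-(\beta-\epsilon)$ and $\beta+\epsilon\le g$, we have $\phi(a)\le y-b\le q(\beta)$. Thus $\ell_{y-b}(a)\le\gamma$. For every $z$,

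$$\ell_y(z)-\ell_y(a)+b(z-a)=\ell_{y-b}(z)-\ell_{y-b}(a)\ge-\gamma.$$

Take $z=u\cdot x$, so that $z-a=d+r(u)$, and note that $bd\le2\beta d=2\gamma$. Maximizing over $b$ gives

$$\ell_y(u\cdot x)\ge\ell_y(a)-3\gamma-\beta r(u)+\epsilon|r(u)|.$$

Both before and after revocation, $H(r)\le\epsilon|r|$. Therefore

$$J_T(u)\le\Omega(u)/\eta+\mathrm{Loss}(u,S).$$

At $w_{t+1}$, the new term has value $\ell_{y_t}(w_t\cdot x_t)-3\gamma_t$, and revoking term $i$ raises the objective by $3\gamma_i$. Since $w_{t+1}$ minimizes $J_t$,

$$\min J_t\ge\min J_{t-1}+\ell_{y_t}(w_t\cdot x_t)-3\gamma_t+3\sum_{i\text{ revoked at }t}\gamma_i.$$

Sum over $t$, and use $\min J_0=0$ and $\min J_T\le J_T(u)$. □

### A.2. The Upper Bound

A survivor has $\gamma_t>0$ and $d_t>0$. Define

$$\zeta_t=\gamma_t/d_t^2=\beta_t^2/\gamma_t,\qquad \zeta_0=1/(\eta X^2).$$

Let $\rho=1$ in the Euclidean setting and $\rho=N$ in the 1-norm setting, so that $\|x_t\|_2^2\le\rho X^2$.

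**Lemma 6:** Every survivor has $\zeta_t\ge\zeta_0$. For $j\ge0$, the set $P_j$ of survivors with $\zeta_t<4^{j+1}\zeta_0$ satisfies

$$\sum_{t\in P_j}(\epsilon_t/\beta_t)^2\le18N(j+1)\ln(8\rho).$$

*Proof:* Let $t$ be a survivor and $\Delta=w_{t+1}-w_t$. The first-order optimality conditions for $w_t$ and $w_{t+1}$ give

$$(\nabla J_{t-1}(w_{t+1})-\nabla J_{t-1}(w_t))\cdot\Delta\le\beta_td_t=\gamma_t.$$

For each survivor $i<t$, both $r_i(w_t)$ and $r_i(w_{t+1})$ lie in the quadratic part of $H_i$. All other terms are convex. So (6) yields

$$\|\Delta\|^2/\eta+\sum_{i<t,\ i\text{ survivor}}\kappa_i(x_i\cdot\Delta)^2\le\gamma_t. \tag{8}$$

Since $d_t\le X\|\Delta\|$, the first claim follows.

For $t\in P_j$, put $M_t=I/\eta+\sum_{i\in P_j,\,i<t}\kappa_ix_ix_i^{\mathsf T}$. As $\|\Delta\|_2\le\|\Delta\|$, inequality (8) gives $\Delta^{\mathsf T}M_t\Delta\le\gamma_t$. By Cauchy–Schwarz, $d_t^2\le\gamma_t\,x_t^{\mathsf T}M_t^{-1}x_t$. Hence

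$$\kappa_t\,x_t^{\mathsf T}M_t^{-1}x_t\ge\tau_t,\qquad\text{where }\tau_t=\frac{\kappa_t}{\zeta_t}=\frac{\epsilon_t^2}{6\beta_t^2}\le\frac16.$$

Adding $\kappa_tx_tx_t^{\mathsf T}$ therefore raises the log determinant by at least $\ln(1+\tau_t)\ge6\tau_t/7$.

Write $\sum_{P_j}\tau_t=Nv$ and $E=\rho4^{j+1}$. The trace of $\eta\sum_{P_j}\kappa_tx_tx_t^{\mathsf T}$ is at most $ENv$. Bounding the final determinant by the arithmetic-geometric mean inequality gives

$$\tfrac67v\le\ln(1+Ev)\le\ln(2E)+v/2.$$

Thus $v\le3\ln(2E)\le3(j+1)\ln(8\rho)$. □

**Lemma 7:** Let $S$ and $u$ be as in Theorem 1, and suppose that $\zeta_0>2F_\lambda/B^2$. If a survivor $t$ satisfies $\gamma_t>2\lambda\ell_{y_t}(w_t\cdot x_t)$ and $\zeta_t\ge4^j\zeta_0$ for some $j\ge0$, then

$$\gamma_t\le4(\epsilon_t/\beta_t)^2\,\psi_\lambda(2^{-j}B/\sqrt N).$$

*Proof:* Drop the index $t$ and assume $\sigma=1$. Let $q=q(\beta)$, $\delta=q-\phi(a)\in(0,g]$, and $s^*=\gamma/\delta$.

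We have $\phi(a+s^*)\le q$. Indeed, either $\phi<q$ everywhere, or $\phi(b)=q$ for some $b$. In the latter case $\gamma=\int_a^b(q-\phi)\le\delta(b-a)$.

Now let $\gamma/(2g)\le s\le s^*$. Then

$$D(a,s)\le\delta s\le\min\{gs,\gamma\},\qquad \lambda\ell_y(a)<\gamma/2\le\min\{gs,\gamma\}.$$

Also $|a|\le B$, $|u\cdot x|\le B$, and $\ell_y(u\cdot x)\le K$. So $(a,y,s)$ is a probe, and

$$\psi_\lambda(s)\ge g^2s^2/\gamma\ge\zeta s^2. \tag{9}$$

Suppose that $s^*>B/\sqrt N$. Take $s=\max\{\gamma/(2g),B/\sqrt N\}$, which lies in the range just considered. Since $\gamma=\beta d\le2gB$, we have $s\le B$. Hence $k=\lfloor B^2/s^2\rfloor$ lies between 1 and $N$, and (9) gives

$$F_\lambda\ge k\psi_\lambda(s)\ge\zeta B^2/2>F_\lambda,$$

a contradiction.

Thus $s^*\le B/\sqrt N$. Applying (9) again,

$$\zeta(s^*)^2\le\psi_\lambda(B/\sqrt N)\le F_\lambda/N<\zeta_0B^2/N,$$

so in fact $s^*\le2^{-j}B/\sqrt N$. The first inequality of (9) now gives

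$$\psi_\lambda(2^{-j}B/\sqrt N)\ge\gamma g^2/\delta^2.$$

It remains to check that $\delta/g\le2\epsilon/\beta$. If $\beta\ge g/2$, then $\delta=2\epsilon$ and $\beta\le g$. Otherwise $\delta=g$ and $\epsilon=\beta$. □

*Proof of Theorem 1:* Choose $\lambda\le1/12$ with $\lambda K+\Lambda F_\lambda\le1.05\bar R$. Then $\zeta_0=3\bar R/(\Lambda B^2)>2F_\lambda/B^2$.

The survivors with $\gamma_t\le2\lambda\ell_{y_t}(w_t\cdot x_t)$ contribute at most $2\lambda\,\mathrm{Loss}(\mathrm{RC},S)$ to $\sum\gamma_t$. Group the others by the index $j$ for which $4^j\zeta_0\le\zeta_t<4^{j+1}\zeta_0$. Let $n_j$ be the sum of $(\epsilon_t/\beta_t)^2$ over group $j$.

Lemma 6 bounds the partial sums of the $n_j$, and $\psi_\lambda(2^{-j}B/\sqrt N)$ is nonincreasing in $j$. By Lemma 7 and summation by parts, these survivors contribute at most

$$4\sum_jn_j\,\psi_\lambda(2^{-j}B/\sqrt N)\le72\ln(8\rho)\,N\sum_j\psi_\lambda(2^{-j}B/\sqrt N)\le72\ln(8\rho)F_\lambda.$$

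In both settings $216\ln(8\rho)\le450\Lambda$ and $\Omega(u)/\eta\le12\bar R$. If the regret $r$ is positive, Lemma 5 gives

$$r\le12\bar R+6\lambda(K+r)+450\Lambda F_\lambda.$$

Since $6\lambda\le1/2$, we conclude that $r\le2(12+450\cdot1.05)\bar R<1000\bar R$. □

### A.3. Estimates of the Profile

Let $\omega_B(h)=\max\{|\phi(a+s)-\phi(a)|:|a|\le B,\ |s|\le h\}$.

**Lemma 8:** For $h>0$,

$$\psi_\lambda(h)\le2(1+1/\lambda)\,h\,\omega_B(2h/\lambda),\qquad \psi_\lambda(h)\le8h\,\omega(h)/\lambda.$$

*Proof:* Take a probe with $g=y-\phi(a)>0$ and $0<s\le h$. By (3) and nonnegativity of the loss,

$$m\le D(a,s)+\ell_y(a)\le(1+1/\lambda)c.$$

Its value is therefore at most $(1+1/\lambda)gs$. By convexity,

$$(2s/\lambda)\,(y-\phi(a+2s/\lambda))\le\ell_y(a)\le gs/\lambda.$$

Hence $g\le2(\phi(a+2s/\lambda)-\phi(a))$, which proves the first bound.

The second bound is now immediate if $g\le4\omega(h)$. Otherwise put $n=\lfloor g/(2\omega(h))\rfloor\ge g/(4\omega(h))$. Then $y-\phi\ge g/2$ on $[a,a+nh]$, so $\ell_y(a)\ge g^2h/(8\omega(h))$. The value is at most $g^2h^2/(\lambda\ell_y(a))\le8h\omega(h)/\lambda$. □

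### A.4. The Lower Bound

Let $N'=\lceil N/2\rceil$. A *design* is a finite list of rounds, each with its own independent uniform sign $\xi$. A round specifies an outcome $y$, a center $z$, a coordinate $i\le N'$, a scale $\theta\in[-1,1]$, and a reference point $\mu$. The reference point may depend on earlier signs, and we require $|z|+|\mu|\le2B$.

A design also has a *target* $v\in\mathbf R^{N'}$, which may depend on all the signs. The loss of the target in a round is $\ell_y(z+\xi\theta(v_i-\mu))$. For every choice of signs, we require that $\|v\|_2\le25B$ and that the total loss of the target is at most $K$. The *yield* of the design is

$$\mathbf E\sum_{\text{rounds}}\big[\ell_y(z)-\ell_y(z+\xi\theta(v_i-\mu))\big].$$

**Lemma 9:** If a design has yield $G>0$, then every algorithm has regret at least $G/2$ for some $S$ and $u$ satisfying the constraints of Theorem 2.

*Proof:* For $i\le N'$, $|\theta|\le1$, and $|b|\le2B$, we construct an instance $x(i,\theta,b)$ of norm at most $X$, together with linear functionals $v_0,\dots,v_{N'}$, such that

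$$w\cdot x(i,\theta,b)=\theta\,v_i(w)+b\,v_0(w)/(2B).$$

In the Euclidean setting, take

$$x=\tfrac X{\sqrt2}\big(\theta e_i+\tfrac b{2B}e_N\big),\qquad v_i(w)=\tfrac X{\sqrt2}\,w\cdot e_i,\qquad v_0(w)=\tfrac X{\sqrt2}\,w\cdot e_N.$$

A target $v$ is represented by a vector $u$ with $v_i(u)=v_i$, $v_0(u)=2B$, and $\|u\|_2\le\sqrt{2(25^2+2^2)}\,U<36U$.

In the 1-norm setting, let $n\ge N'$ be the largest power of two that is at most $N-1$. Let $p_1,\dots,p_n$ be the rows of a Hadamard matrix of order $n$, padded with zeros. Take

$$x=X\big(\theta p_i+\tfrac b{2B}e_N\big),\qquad v_i(w)=Xw\cdot p_i,\qquad v_0(w)=Xw\cdot e_N.$$

The target is represented by $u=\sum_{i\le N'}v_ip_i/(nX)+2Ue_N$. Orthogonality gives $\|u\|_1\le\|v\|_2/X+2U\le27U$.

Fix $\tau>0$. Before each round, repeat the example $(x(1,0,2B),\phi(2B))$ as long as the current weight vector $w$ has $|v_0(w)-2B|>\tau$. Each repetition costs $u$ nothing and costs the algorithm at least a fixed positive amount. If the repetitions never end for some choice of signs, a long enough prefix proves the lemma.

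Otherwise, draw $\xi$ and present $(x(i,\xi\theta,z-\xi\theta\mu),y)$. The vector $u$ incurs exactly the loss of the target. The algorithm has already committed to $w$, so its conditional mean activation is $zv_0(w)/(2B)$, which is within $\tau$ of $z$. By convexity, its conditional expected loss is at least $\ell_y(z)-\tau|\phi(z)-y|$. There are finitely many rounds, so for small $\tau$ the expected regret is at least $G/2$. Some choice of signs attains this. □

We next turn a probe into a *block*, meaning consecutive rounds on one coordinate $i$ with a common reference point $\mu$.

**Lemma 10:** Let $(a,y,s)$ be a probe with $|s|\le h\le B$, and let $c\le G\le m^2/c$. There are a block with $|z|\le3B/2$ and a sign $\chi$, determined by the signs of the block, with the following property. If the target always satisfies

$$h/6\le\chi(v_i-\mu)\le h/2, \tag{10}$$

then its loss in the block is at most $G/\lambda$, and the block contributes at least $G/1152$ to the yield.

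*Proof:* Assume $s>0$. Put $m'=\sqrt{Gc}\in[c,m]$, $s'=sm'/m$, $r=m'/c$, and $\theta=s'/h$. Thus $G=cr^2$.

We have $D(a,\cdot)\le c$ on $[0,s']$. By (3), $\ell_y(a+s')\le\ell_y(a)$, so convexity gives

$$\ell_y\le\ell_y(a)\le c/\lambda\quad\text{on }[a,a+s'].$$

By (10), the activation of the target is $z+\xi\chi fs'$, where $f\in[1/6,1/2]$ is the same for all rounds of the block.

If $r<24$, use one round, with $z=a-s'/6$ and $\chi=\xi$. The activation of the target lies in $[a,a+s']$, so its loss is at most $c/\lambda\le G/\lambda$. The contribution to the yield is at least

$$\ell_y(z)-\ell_y(a)\ge m'/6\ge G/144.$$

If $r\ge24$, use $n=\lfloor(r/24)^2\rfloor$ rounds with $z=a+s'/2$. Let $\chi$ be the sign of the sum $\Sigma$ of their signs, breaking a tie arbitrarily. The activations of the target again lie in $[a,a+s']$, so its loss is at most $nc/\lambda\le G/\lambda$. By (3), in each round

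$$\ell_y(z)-\ell_y(z+\xi\chi fs')\ge\xi\chi fm'-c.$$

The sum over the block is at least $m'|\Sigma|/6-nc$. From $\mathbf E\Sigma^2=n$, $\mathbf E\Sigma^4\le3n^2$, and Hölder's inequality, we get $\mathbf E|\Sigma|\ge\sqrt n/2$. The contribution is therefore at least

$$c\,(r\sqrt n/12-n)\ge cn\ge G/1152.\qquad\square$$

*Proof of Theorem 2:* By Lemma 9, it suffices to find a design of yield at least $R/11520$.

*Case 1: $F_{1/12}\ge R/2$.* By Lemma 8, there is a $k\le N$ such that, with $h=B/\sqrt k$,

$$F_{1/12}\le52\,kh\,\omega_B(24h).$$

Choose $|a|\le B$ and $s=\pm h$ with $|\phi(a+24s)-\phi(a)|=\omega_B(24h)$. On each of $\lceil k/2\rceil$ coordinates, use one round with

$$y=\phi(a+24s),\quad z=a-s,\quad\theta=1,\quad\mu=0,\quad v_i=25s\xi.$$

The target has zero loss and norm at most $25B$. By (3), $\ell_y(z)\ge h\,\omega_B(24h)$. The yield is at least $F_{1/12}/104\ge R/208$.

In the remaining cases $F_{1/12}<R/2$. Since $R\le K/12+F_{1/12}$, we have $K>6R$. Fix $\lambda=R/(2K)<1/12$. Then (4) gives $F_\lambda\ge R/2$.

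*Case 2: some probe with $|s|\le B$ has $c>R/2$.* Let $b$ minimize $\ell_y$ on $[-B,B]$. Use one round with $z=a-s$, $\theta=1$, $\mu=0$, and $v_1=\xi(b-z)$. The target has norm at most $3B$ and loss $\ell_y(b)\le K$. The yield is at least

$$\ell_y(a-s)-\ell_y(a)\ge m\ge c>R/2.$$

*Case 3: every probe with $|s|\le B$ has $c\le R/2$.* Let $k$ attain the maximum in (4), and write $h_j=2^{-j}B/\sqrt k$. Keep $\lceil k/2\rceil$ coordinates, and keep either the even or the odd indices $j$, whichever contribute more. This retains at least a quarter of $F_\lambda$. We can thus assign probes with $|s|\le h_j$ to finitely many retained pairs $(i,j)$ so that their values sum to at least $R/10$.

If one of these probes has value at least $R/10$, keep only that probe, and give it $G=\min\{m^2/c,R/2\}$. Otherwise keep a subfamily whose values sum to between $R/10$ and $R/5$, and give each probe $G=m^2/c$. In either event each $G$ lies in $[c,m^2/c]$, and

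$$R/10\le\sum G\le R/2.$$

On each coordinate, run the blocks of Lemma 10 in order of increasing $j$, with $h=h_j$. Start from $\mu=0$ and replace $\mu$ by $\mu+\chi h_j/3$ after each block. Let $v_i$ be the final value of $\mu$.

Successive widths shrink by a factor of at least four. So the blocks after block $j$ move $\mu$ by at most $h_j/9$ in total, and (10) holds. Also $|\mu|$ and $|v_i|$ never exceed $B/(2\sqrt k)$, which gives $|z|+|\mu|\le2B$ and $\|v\|_2\le B$. The loss of the target is at most $\sum G/\lambda\le K$. This is a design, and its yield is at least $R/11520$. □

### A.5. The Corollaries

*Proof of Corollary 3:* Let $h=B/\sqrt N$. Since $\omega$ is nondecreasing and subadditive, $\omega(h')/h'\le2\omega(h)/h$ for $h'\ge h$. Apply this with $h'=B/\sqrt k$. The second bound of Lemma 8 gives

$$F_\lambda\le\max_k\,16kh'\omega(h')/\lambda\le32\Gamma/\lambda.$$

Taking $\lambda=\min\{1/12,\sqrt{32\Lambda\Gamma/K}\}$ proves the first claim.

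For the second, consider $(-h/2,\phi(h/2),h)$. By (3), its gain is $m=h\omega(h)=D(a,s)+\ell_y(a)\ge c$. So it is a probe of value at least $h\omega(h)$, and (5) gives $R\ge\Gamma$. By subadditivity, replacing $B$ by $B/36$ decreases $\Gamma$ by a factor of at most $36^2$. Now apply (2). □

*Proof of Corollary 4:* In this proof, $\lesssim$, $\gtrsim$, and $\asymp$ hide constants depending only on $\phi$. Take a probe with $|s|\le h$, and put $g=|y-\phi(a)|$ and $Q=h^2/\lambda$. We claim that for some $M\ge1$,

$$m^2/c\lesssim\min\{M^\nu,\ QM^{-\vartheta}\}. \tag{11}$$

Suppose first that $\alpha>1$, and let $M=\max\{1+|a|,h\}$. Then $g\lesssim1$ and $D(a,s)\gtrsim s^2M^{-\alpha}$, which give the first bound.

Within distance $(1+|a|)/2$ of $a$, the slope is $\lesssim1/(1+|a|)$. Hence $\phi$ changes by at most $g/2$ over a small constant multiple of the distance $g(1+|a|)$. This gives $\ell_y(a)\gtrsim g^2(1+|a|)$, and so $m^2/c\lesssim Q/(1+|a|)$. Since $\omega$ is bounded, Lemma 8 also gives $m^2/c\lesssim Q/h$. Together these prove the second bound.

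Suppose next that $\alpha<1$. Let $b=\phi^{-1}(y)$ and $M=1+\max\{|a|,|b|\}$. The average slope between $a$ and $b$ is $\asymp M^{-\alpha}$. This holds pointwise if $|a-b|\le M/2$, and follows by integration otherwise. Thus

$$g\asymp|a-b|M^{-\alpha}\lesssim M^{1-\alpha},\qquad \ell_y(a)\gtrsim(a-b)^2M^{-\alpha}\asymp g^2M^\alpha,$$

which gives the second bound.

The condition $D(a,s)\le g|s|$ implies $|\phi(a+s/2)-\phi(a)|\le2g$. Since $1+|\phi(z)-\phi(0)|\asymp(1+|z|)^{1-\alpha}$, it follows that $|s|\lesssim M$. Hence $D(a,s)\gtrsim s^2M^{-\alpha}$ and $m^2/c\lesssim M^{2-\alpha}$. This proves (11).

By (11), $\psi_\lambda(h)\lesssim(h^2/\lambda)^{\nu/(\nu+\vartheta)}$. Summing over scales gives

$$F_\lambda\lesssim N\big(B^2/(N\lambda)\big)^{\nu/(\nu+\vartheta)}.$$

Now put $h=B/\sqrt N$ and $\lambda=h^2/W^{\nu+\vartheta}$. Since $\nu+\vartheta\ge2$, we have $\lambda\le1/12$ for large $C$. Also $\lambda K=NW^\nu$, so $R\lesssim NW^\nu$.

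For the reverse inequality, take $(a,y,s)=(-W,\phi(0),h)$. Then

$$g\asymp W^{(\nu-\alpha)/2},\qquad D(a,s)\lesssim h^2W^{-\alpha},\qquad \lambda\ell_y(a)\le\lambda gW\lesssim h^2W^{-\alpha}.$$

For large $C$ the cost is at most $gh$. So this is a probe, and its value is $\gtrsim W^\nu$. By (5), $R\gtrsim NW^\nu$.

Replacing $B$ by $B/36$ changes $W$ by a constant factor, so the same estimate holds for $R(B/36)$ after enlarging $C$. The result follows from (2). □
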